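\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{A Short Proof and a Correction of the Training Loss Bound for Federated Learning with Crowdsourced Data Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) with crowdsourced data labeling, a client can guess her labels, shrink her mini-batches, and rescale the update she reports. Zhao, Gong, and Mao stated a bound on the training loss under such behavior and built an incentive mechanism on it. In this paper, we show that the bound is false in its stated generality, and we give a short proof of a corrected version. Let $L$ be the smoothness constant, $\eta\le 1/(2L)$ the step size, and $H$ the number of local iterations. We prove the original inequality, with its constants, for all strategies when $2L\eta(H-1)\ge1$, and for all $\eta$ and $H$ when labels and reports are truthful. In the remaining case we prove it with the labeling and reporting terms multiplied by $6/(L\eta)$. A correction is unavoidable: the original inequality has a counterexample whenever $L\eta H\le1/600$, and for $H=1$ the multiplier must be at least $1/(8L\eta)$. The proof treats a short round as one gradient step and a long round by convexity. It uses no virtual iterates and no measure of data heterogeneity. We also reduce the truthfulness of the mechanism to one identity, which corrects the condition on the assigned mini-batch sizes.
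\end{abstract}

\section{Introduction}

An FL server sees the models that its clients report, but not the work behind them. When clients also label their own data, the quality of the trained model depends on three hidden choices: the labeling effort, the mini-batch size, and the scaling of the reported update. Zhao, Gong, and Mao~\cite{zgm} proposed to elicit all three by tying each client's reward to the final loss. The basis of their design is a bound on the training loss in terms of these choices~\cite[Theorem~1]{zgm}. The bound fixes the rewards of their Labeling and Computation Effort and local Model Elicitation (LCEME) mechanism. It also defines the payoff for which the mechanism is claimed to be truthful~\cite[Theorem~2]{zgm}.

Our goal is a simple proof of this bound. There are two obstacles. First, the step size is not required to decrease with $H$, so a round need not resemble a gradient step. The usual remedy is to follow a virtual average of the local models through every local iteration, and this accounts for much of the proof in~\cite{zgm}. Second, wrong labels and rescaled updates bias the gradient. The resulting error persists as $\eta\to0$, whereas the stated error term vanishes. Consequently, \emph{the theorem cannot be proved exactly as it is stated}. We prove it unchanged where indicated below, and with one change elsewhere.

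This paper makes three contributions.
\begin{itemize}[leftmargin=*]
\item We prove the bound by comparing consecutive global models only (Theorem~\ref{thm:loss}). The original inequality follows for all strategies if $2L\eta(H-1)\ge1$, and for truthful labels and reports without this condition. Otherwise it holds with a factor $6/(L\eta)$ on the bias terms.
\item We show that this range of $L\eta H$ is the best possible up to an absolute constant, and that a factor of order $1/(L\eta)$ is needed (Theorem~\ref{thm:false}).
\item We replace the three lemmas behind the truthfulness of LCEME by one identity. It gives a necessary and sufficient condition for truthfulness (Theorem~\ref{thm:truth}), which is stricter than the condition in~\cite{zgm}.
\end{itemize}

Section~\ref{sc:relate} discusses earlier work, and Section~\ref{sc:model} recalls the model. Sections~\ref{sc:loss} and~\ref{sc:design} treat the training loss and the mechanism. Section~\ref{sc:num} gives numerical counterexamples, and Section~\ref{sc:concl} concludes. All references to~\cite{zgm} are to its arXiv version.

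\section{Related Work}\label{sc:relate}

\noindent\textbf{Convergence of Federated Learning.}
The proof in~\cite{zgm} follows Stich~\cite{stich} and Li et al.~\cite{li}. It tracks the distance from a virtual averaged iterate to the optimum, and controls the cross terms by a heterogeneity gap and a bound on the spread of the local models. Analyses based on function values~\cite{yu,haddadpour} avoid that gap but keep the virtual sequence. Karimireddy et al.~\cite{scaffold} instead view a whole round as one perturbed gradient step, which requires $L\eta H$ to be at most a constant. We borrow this view for short rounds. What we add is that, for all longer rounds, the bound of~\cite{zgm} follows directly from strong convexity and the size of the update. The virtual sequence is therefore never needed.

\noindent\textbf{Biased Gradients and Strategic Clients.}
Our short-round computation is a variant of the standard descent inequality for inexact gradients~\cite{friedlander,ajalloeian}, combined with the Polyak--\L{}ojasiewicz inequality as in~\cite{karimi}. The closest argument is that of Ajalloeian and Stich~\cite{ajalloeian}, who also show that bias causes an error floor independent of the step size. Morishita~\cite{morishita} derives such a floor for misweighted clients from a one-round descent inequality. The harm done by rescaled gradients, and payments that discourage them, are studied in~\cite{chakarov,chen}. Our counterexamples apply this known phenomenon to the bound of~\cite{zgm}. We are not aware of an earlier correction of that bound. None of the results above is assumed in our proofs.

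\section{System Model and Problem Formulation}\label{sc:model}

This section recalls the setting of~\cite{zgm}. For random vectors we write $\langle X,Y\rangle=E[X\cdot Y]$ and $\|X\|^2=\langle X,X\rangle$, so that \emph{these norms and inner products include the expectation}. The Euclidean norm is $|\cdot|$.

\subsection{FL with Crowdsourced Data Labeling}

The server minimizes $F=\sum_{i=1}^Np_iF_i$, where the weights $p_i>0$ sum to one. The function $F_i$ is the average of a loss $f(\cdot\,;\xi)$ over the correctly labeled samples $\xi$ of client $i$. Let $\w^*$ minimize $F$. A strategy of client $i$ is a triple $(e_i,D_i,\gamma_i)$, fixed throughout training.

\noindent\textbf{Data Labeling.}
If $e_i=1$, the client labels her data correctly. If $e_i=0$, she picks the labels at random.

\noindent\textbf{Local Model Computation.}
In round $t\in\{1,\dots,T\}$, the client starts at $\x_0^i=\w_{t-1}$. In iteration $h\in\{0,\dots,H-1\}$ she draws $D_i$ samples uniformly, all draws being independent of each other and of the past. Let $\tilde g_h^i$ be their average gradient at $\x_h^i$ under her labels, and $g_h^i$ the same average under the correct labels. She sets
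\[
\x_{h+1}^i=\x_h^i-\eta s_i\tilde g_h^i ,
\]
where $s_i$ is specified next.

\noindent\textbf{Local Model Reporting.}
The client scales her update by $\gamma_i\ge0$, so that the new global model is
\begin{equation}\label{eq:update}
\w_t=\w_{t-1}-\eta\sum_{h=0}^{H-1}\sum_{i}p_i\gamma_i\tilde g_h^i .
\end{equation}
For $H>1$, the description in~\cite{zgm} can mean that she scales only the report ($s_i=1$) or every local step ($s_i=\gamma_i$). All our results hold under both readings.

\subsection{Truthful Incentive Mechanism for FL}

The server asks client $i$ to use the strategy $(1,D_i',1)$, which we call truthful. Her payoff is her reward minus the cost $c_le_i+Tc_p^iD_i$.

\begin{df}
A mechanism is \emph{truthful} if the truthful strategies form a Nash equilibrium.
\end{df}
\begin{df}
A mechanism is \emph{individually rational} (IR) if no client has a negative expected payoff when all clients are truthful.
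\end{df}

\section{Training Loss Analysis}\label{sc:loss}

In this section, we state the corrected bound and show that the correction is needed. The assumptions are those of~\cite{zgm}.

\begin{as}
Each $F_i$ is $L$-smooth.
\end{as}
\begin{as}
Each $F_i$ is $\mu$-strongly convex.
\end{as}
\begin{as}
A sample $\xi$ drawn by client $i$ satisfies $\|\nabla f(\w;\xi)-\nabla F_i(\w)\|^2\le\sigma_i^2$.
\end{as}
\begin{as}
Its randomly labeled version $\xi'$ satisfies $\|\nabla f(\w;\xi)-\nabla f(\w;\xi')\|^2\le\beta$.
\end{as}
\begin{as}
$\|\nabla F_i(\w)\|\le G$.
\end{as}

As in the statement and proof in~\cite{zgm}, the point $\w$ in Assumptions 3--5 ranges over the global models $\w_0,\dots,\w_T$ and the local iterates of client $i$.

Let $\Delta_t=E[F(\w_t)]-F(\w^*)$, $\rho=1-\mu\eta$, and $k=H-1$. The size of a client's gradient and of her deviation are measured by
\begin{align*}
m_i^2&=G^2+\sigma_i^2/D_i+(1-e_i)\beta,\\
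\delta_i^2&=2(1-e_i)\beta+4(\gamma_i-1)^2m_i^2 .
\end{align*}
With $d_i=F_i(\w^*)-\min F_i\ge0$ and a parameter $\theta>0$, put
\begin{gather*}
m^2=\sum_ip_im_i^2,\quad \delta^2=\sum_ip_i\delta_i^2,\quad V=\sum_i\frac{p_i^2\sigma_i^2}{D_i},\\
Q_\theta=V+2k^2m^2+\frac{\theta\delta^2}{2},\qquad A=2L\eta\,\frac{1-\rho^{TH}}{\mu},\\
U_\theta=L\rho^{TH}\|\w_0-\w^*\|^2+A\Big(Q_\theta+6L\sum_ip_id_i\Big).
\end{gather*}
After its geometric series is summed, \cite[Theorem~1]{zgm} is exactly the assertion that $\Delta_T\le U_1$ whenever $\eta\le1/(2L)$.

\begin{thm}\label{thm:loss}
Let Assumptions 1--5 hold and $0<\eta\le1/(2L)$. Set
\[
\theta=\begin{cases}1&\text{if }2L\eta(H-1)\ge1,\\ 6/(L\eta)&\text{otherwise.}\end{cases}
\]
Then, for all strategies,
\begin{equation}\label{eq:main}
\Delta_T\le\rho^{TH}\Delta_0+AQ_\theta\le U_\theta .
\end{equation}
In particular, $\Delta_T\le U_1$ if $2L\eta(H-1)\ge1$. The same holds for all $\eta$, $H$, and $D_i$ if $e_i=\gamma_i=1$ for every $i$, since then $\delta=0$.
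\end{thm}

Appendix A contains the proof.

\begin{thm}\label{thm:false}
Among instances that satisfy Assumptions 1--5:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $H=1$, $\eta\le1/(2L)$, and $\theta<1/(8L\eta)$, some instance has $\Delta_T>U_\theta$. Random labeling alone can cause this, and so can misreporting alone.
\item For every $L$, $\eta$, and $H$ with $L\eta H\le1/600$, some instance has $\Delta_T>U_1$.
\end{enumerate}
\end{thm}

The instances are constructed in Appendix B.

\begin{rmk}
The proof in~\cite{zgm} starts by separating the gradient error with $|x+y|^2\le2|x|^2+2|y|^2$. Its final recursion therefore has the coefficient $2(1-\mu\eta)\ge1$, while the stated bound has the rate $1-\mu\eta$. By Theorem~\ref{thm:false}, this gap cannot be closed without changing the statement.
\end{rmk}

\begin{rmk}\label{rm:H1}
The middle expression in~\eqref{eq:main} has no heterogeneity term, and its initial term is at most half that of $U_\theta$. For $H=1$, the end of Appendix A shows that $\theta=1/(2L\eta)$ suffices. Hence the original bound holds for every $H$ and all strategies at the largest step size $\eta=1/(2L)$.
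\end{rmk}

\section{Truthfulness of the LCEME Mechanism}\label{sc:design}

In this section, we determine when the mechanism of~\cite{zgm} is truthful. As its formulas require, $\sigma_i$, $\beta$, and $c_p^i$ are positive. Let $U'$ be the value of $U_\theta$ when all clients are truthful. It does not depend on $\theta$.

\begin{df}[LCEME~\cite{zgm}]
For a test sample $\xi$, client $i$ receives $\Omega_i-\Phi_if(\w_T;\xi)+c_l$, where
\[
\Phi_i=\frac{Tc_p^i{D_i'}^2}{A\sigma_i^2p_i(p_i+2k^2)},\qquad \Omega_i=\Phi_iU'+Tc_p^iD_i'.
\]
\end{df}

Following~\cite{zgm}, we identify the expected test loss with the training loss and drop the constant $F(\w^*)$. The latter amounts to adding $\Phi_iF(\w^*)$ to the reward. The expected payoff is then
\begin{equation}\label{eq:payoff}
\Phi_i(U'-\Delta_T)+c_l(1-e_i)+Tc_p^i(D_i'-D_i).
\end{equation}
Let $\hat u_i$ be~\eqref{eq:payoff} with $U_\theta$ in place of $\Delta_T$. The clients in~\cite{zgm} maximize $\hat u_i$ with $\theta=1$. We allow any $\theta>0$, which covers both the original and the corrected bound.

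\begin{thm}\label{thm:truth}
For the payoffs $\hat u_i$, LCEME is truthful if and only if
\begin{equation}\label{eq:cond}
{D_i'}^2\ge\frac{c_l\sigma_i^2(p_i+2k^2)}{\beta Tc_p^i(\theta+2k^2)}\quad\text{for every }i.
\end{equation}
In that case the truthful strategies are dominant.
\end{thm}

\begin{IEEEproof}
Fix any strategies of the other clients. When client $i$ moves from $(1,D_i',1)$ to $(e_i,D_i,\gamma_i)$, the quantity $Q_\theta$ changes by
\begin{multline*}
\sigma_i^2p_i(p_i+2k^2)\Big(\frac1{D_i}-\frac1{D_i'}\Big)\\
+p_i(\theta+2k^2)(1-e_i)\beta+2\theta p_i(\gamma_i-1)^2m_i^2 .
\end{multline*}
Multiplying by $\Phi_iA$ and adding the change in cost gives
\begin{multline}\label{eq:id}
\hat u_i(1,D_i',1)-\hat u_i(e_i,D_i,\gamma_i)=Tc_p^i\frac{(D_i-D_i')^2}{D_i}\\
+(1-e_i)\kappa_i+2\theta\Phi_iAp_im_i^2(\gamma_i-1)^2,
\end{multline}
where $\kappa_i=\Phi_iAp_i(\theta+2k^2)\beta-c_l$. Condition~\eqref{eq:cond} says that $\kappa_i\ge0$, and then all three terms are nonnegative. If $\kappa_i<0$, the deviation $(0,D_i',1)$ is profitable.
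\end{IEEEproof}

\begin{thm}
Under the hypotheses of Theorem~\ref{thm:loss}, LCEME is IR both for $\hat u_i$ and for the payoff~\eqref{eq:payoff}.
\end{thm}

\begin{IEEEproof}
If all clients are truthful, then $\hat u_i=0$, and~\eqref{eq:payoff} equals $\Phi_i(U'-\Delta_T)$, which is nonnegative by Theorem~\ref{thm:loss}.
\end{IEEEproof}

\begin{rmk}\label{rm:p}
The constraint imposed in~\cite{zgm} is~\eqref{eq:cond} with $\theta=1$ and an extra factor $p_i$ on the right. The discrepancy arises in the proof of Lemma~2 there, where $\Phi_i$ is substituted with $p_i^2$ instead of $p_i$ in its denominator. For $N\ge2$ that constraint is too weak, so \cite[Theorem~2]{zgm} must be read with~\eqref{eq:cond}.
\end{rmk}

\section{Numerical Examples}\label{sc:num}

In this section, we evaluate three counterexamples. All values come from closed formulas.

\subsection{Training Loss}
Take the two instances in the proof of Theorem~\ref{thm:false}(a) with $L=\mu=H=1$, $\eta=1/16$, and $T=32$. A client who guesses her label has $\Delta_T\approx0.191$, while $U_1\approx0.109$. A client who reports with $\gamma_1=0$ has $\Delta_T=0.5$, while $U_1\approx0.345$.

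\subsection{Clients' Payoff}
Take two clients with $p_i=1/2$, $c_l=4$, and $\theta=H=T=\sigma_i=\beta=c_p^i=1$. The assignment $D_i'=1$ meets the constraint of~\cite{zgm} described in Remark~\ref{rm:p}. However, $\kappa_i=-2$, so by~\eqref{eq:id} each client raises $\hat u_i$ from $0$ to $2$ by guessing her labels.

\section{Conclusion and Future Work}\label{sc:concl}

The training loss bound of~\cite{zgm} needs a factor of order $1/(L\eta)$ on its bias terms when rounds are short. With this change, it follows from one inequality between consecutive global models. The truthfulness of LCEME follows from one identity, under a corrected constraint. As in~\cite{zgm}, truthfulness here concerns clients who maximize the payoff computed from the bound. An upper bound on the loss cannot show that a deviation actually increases it, so truthfulness for the exact payoff~\eqref{eq:payoff} would require further assumptions.

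\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:loss}}

We use three textbook facts about an $L$-smooth, $\mu$-strongly convex function, for which necessarily $\mu\le L$~\cite{nesterov}:
\begin{gather}
F(\y)\le F(\x)+\nabla F(\x)\cdot(\y-\x)+\tfrac L2|\y-\x|^2,\label{eq:smooth}\\
F(\y)\le F(\x)+\nabla F(\y)\cdot(\y-\x),\label{eq:convex}\\
2\mu\,(F(\x)-F(\w^*))\le|\nabla F(\x)|^2.\label{eq:PL}
\end{gather}
The second inequality in~\eqref{eq:main} holds because $d_i\ge0$ and, by~\eqref{eq:smooth}, $\Delta_0\le\frac L2\|\w_0-\w^*\|^2$. Put $\lambda=\rho^H$ and $\tau=\eta H$. The first inequality follows by iterating
\begin{equation}\label{eq:round}
\Delta_t\le\lambda\Delta_{t-1}+\frac{1-\lambda}{\mu}\,2L\eta\,Q_\theta,
\end{equation}
which we now prove. Since $1-\lambda=\mu\eta\sum_{h<H}\rho^h$, we have
\begin{equation}\label{eq:geo}
\lambda\mu\tau\le1-\lambda\le\mu\tau .
\end{equation}

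The sampling error $g_h^i-\nabla F_i(\x_h^i)$ has mean zero given the past and squared norm at most $\sigma_i^2/D_i$. Hence $\|g_h^i\|^2\le G^2+\sigma_i^2/D_i\le m_i^2$. Assumption 4 gives $\|\tilde g_h^i-g_h^i\|^2\le(1-e_i)\beta$, and so $\|\tilde g_h^i\|^2\le2m_i^2$. For $s\in\{1,\gamma_i\}$, the identity $s\tilde g-g=(\tilde g-g)+(s-1)\tilde g$ now yields
\begin{equation}\label{eq:mom}
\|s\tilde g_h^i-g_h^i\|\le\delta_i,\qquad\|s\tilde g_h^i\|\le m_i+\delta_i .
\end{equation}
Write $\av(z_h^i)=\frac1H\sum_{h}\sum_ip_iz_h^i$. By Jensen's inequality, $\av(m_i)\le m$ and $\av(\delta_i)\le\delta$. Thus~\eqref{eq:update} reads
\[
\w_t=\w_{t-1}-\tau u,\quad u=\av(\gamma_i\tilde g_h^i),\quad\|u\|\le m+\delta .
\]

\noindent\textbf{Long Rounds ($2L\eta k\ge1$).}
Since $\|\nabla F(\w_t)\|\le G\le m$, inequalities~\eqref{eq:PL} and~\eqref{eq:convex} give
\[
\Delta_t\le\frac{m^2}{2\mu},\qquad \Delta_t\le\Delta_{t-1}+\tau m(m+\delta).
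\]
Averaging these with weights $1-\lambda$ and $\lambda$, and using~\eqref{eq:geo},
\[
\Delta_t\le\lambda\Delta_{t-1}+\frac{1-\lambda}{\mu}\Big(\frac32m^2+m\delta\Big).
\]
As $k\ge1$ and $m\delta\le km^2/2+\delta^2/(2k)$, the last bracket is at most $2km^2+\delta^2/(2k)\le Q_1/k\le2L\eta Q_1$. This proves~\eqref{eq:round}.

\smallskip
\noindent\textbf{Short Rounds ($2L\eta k<1$).}
Here $L\tau=L\eta k+L\eta\le1$. Split $u=a+b+n$ into gradient, bias, and noise:
\begin{align*}
a&=\nabla F(\w_{t-1}),\qquad n=\av\big(g_h^i-\nabla F_i(\x_h^i)\big),\\
b&=\av\big(\gamma_i\tilde g_h^i-g_h^i+\nabla F_i(\x_h^i)-\nabla F_i(\w_{t-1})\big).
\end{align*}
Each mini-batch is drawn afresh, so the sampling errors are orthogonal to $a$ and to each other. Therefore $\langle a,n\rangle=0$, $\|n\|^2\le V/H$, and
\begin{align*}
\|u\|^2&=\|a+b\|^2+2\langle b,n\rangle+\|n\|^2\\
&\le\|a+b\|^2+\|b\|^2+2V/H .
\end{align*}
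Applying~\eqref{eq:smooth}, then $L\tau\le1$, and then~\eqref{eq:PL} and~\eqref{eq:geo},
\begin{align}
\Delta_t&\le\Delta_{t-1}-\tau\langle a,a+b\rangle+\tfrac12L\tau^2\|u\|^2\label{eq:first}\\
&\le\Delta_{t-1}-\tfrac\tau2\|a\|^2+\tau\big(\|b\|^2+L\eta V\big)\nonumber\\
&\le\lambda\Delta_{t-1}+\tau\big(\|b\|^2+L\eta V\big).\label{eq:short}
\end{align}
By~\eqref{eq:mom}, $\|\x_h^i-\w_{t-1}\|\le\eta k(m_i+\delta_i)$ for $h<H$, so
\[
\|b\|\le\delta+L\eta k(m+\delta)\le\tfrac32\delta+L\eta km .
\]
Using $(x+y)^2\le\frac43x^2+4y^2$, $2L\eta\le1$, and $\theta=6/(L\eta)$,
\[
\|b\|^2+L\eta V\le3\delta^2+2L\eta k^2m^2+L\eta V=L\eta Q_\theta .
\]
Finally, $\mu\tau\le1$ gives $1-\lambda\ge1-e^{-\mu\tau}\ge\mu\tau/2$. Hence~\eqref{eq:short} implies~\eqref{eq:round}. \hfill$\square$

\smallskip
To verify Remark~\ref{rm:H1}, let $H=1$, so that $\|b\|\le\delta$. Inserting $\|u\|^2\le2\|a+b\|^2+2V$ into~\eqref{eq:first} and using $2L\eta\le1$ gives $\Delta_t\le\rho\Delta_{t-1}+\eta\delta^2/2+L\eta^2V$. This implies~\eqref{eq:round} with $\theta=1/(2L\eta)$.

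\subsection{Proof of Theorem~\ref{thm:false}}

Consider one client with one sample and $D_1=1$. The classes are $0$ and $1$, the correct label is $0$, and a guessed label $y$ is uniform on $\{0,1\}$. Let $f(w;y)=\frac\mu2(w-y)^2$ for $w\in\mathbb R$, with $0<\mu\le L$. Then $F(w)=\mu w^2/2$ and $w^*=d_1=0$. All iterates below stay in $[0,1]$, so Assumptions 1--5 hold with $\sigma_1=0$, $\beta=\mu^2$, and $G=\mu$.

\smallskip
\noindent\textbf{Part (a).}
Let $\mu=L$. With $e_1=0$, $\gamma_1=1$, and $w_0=0$, we get $w_T=(1-\rho^T)y$, and so
\[
\Delta_T=\tfrac L4(1-\rho^T)^2,\qquad U_\theta=2L^2\eta\theta(1-\rho^T).
\]
With $e_1=1$, $\gamma_1=0$, and $w_0=1$, the model never moves, and so
\[
\Delta_T=\tfrac L2,\qquad U_\theta=L\rho^T+4L^2\eta\theta(1-\rho^T).
\]
In both cases, $\theta<1/(8L\eta)$ implies $\Delta_T>U_\theta$ for large $T$.

\smallskip
\noindent\textbf{Part (b).}
Let $e_1=0$, $\gamma_1=H$, $w_0=0$, and
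\[
T=\Big\lceil\frac1{L\eta H^2}\Big\rceil,\qquad\mu=\frac1{\eta H^2T}\le L .
\]
Each round multiplies $y-w$ by $1-q$. Here $q=H(1-\rho^H)$ if $s_1=1$, and $q=1-(1-\mu\eta H)^H$ if $s_1=\gamma_1$. For $0\le Hx\le1$ we have $Hx/2\le1-(1-x)^H\le Hx$, so $1/(2T)\le q\le1/T$ in both cases. When $y=1$, it follows that $w_T\ge1-e^{-1/2}>1/3$. Hence $\Delta_T>\mu/36$.

On the other hand, $Q_1=(1+8k^2)\mu^2\le8H^2\mu^2$ and $A\le2L\eta^2TH$. Therefore
\[
U_1=AQ_1\le16L\eta H\mu\le\tfrac{16}{600}\mu<\tfrac1{36}\mu<\Delta_T .
\]
\hfill$\square$

\end{document}
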